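# Sharp limits on feedback in stochastic SIR and SEIR epidemics

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the costs of an epidemic and of its control are proportional to prevalence, computations suggest that interventions should not be tightened as infections rise, and that a constant intervention suffices. Here we analyse both statements for Markovian SIR and SEIR epidemics in a closed, homogeneous population, with undiscounted costs paid until extinction. For proportional costs we prove that there is an optimal policy that is non-increasing in prevalence. We also determine, up to absolute constants, how much feedback can gain over the best constant intervention. With $s$ susceptibles and $j$ active infections initially, put $\delta=\sqrt{(s+j)/j^3}$. The relative excess cost of the best constant is at most of order $\delta\ln(e/\delta)$ for $\delta\le1$, and $\sqrt\delta$ for $\delta\ge1$, uniformly over all rates and proportional costs. Both orders are attained in the worst case when $j\le s$ and $s+j$ is large. Adding a fixed cost per unit of epidemic duration changes only the constant in the upper bound, but any such cost can destroy monotonicity in a large SIR epidemic.

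---

A policy that responds to an epidemic needs continual surveillance and repeated changes of rules. A constant policy needs neither. It is therefore useful to know in which direction an optimal policy responds to prevalence, and how much the response is worth.

Pugliese Carratelli, Cheng, Parag and Lestas [1, 2] studied these questions for the problem

$$
\min_u\ \mathbb E\int_0^{t_{\rm ext}} g_c(I(t),u(t))\,dt,\qquad g_c(i,u)=c_1+c_2\,i\,z(u)+c_3\,i. \tag{1}
$$

We stop costs at the extinction time $t_{\rm ext}$, since the total is otherwise infinite for $c_1>0$. The analytical result of [1] is that $u^*(i+1)\le u^*(i)$ in a one-dimensional birth and death epidemic, called there the SI model. Lefèvre [3] had earlier given conditions for this monotonicity in discounted birth and death epidemics. For SIR and SEIR epidemics, monotonicity is a computational finding of [1]. So is the conclusion that one constant level is enough, which comes without a bound on the loss from using it.

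Here we prove monotonicity for SIR and SEIR epidemics when $c_1=0$, and show that this restriction cannot be dropped. We also bound the loss from constant control for all costs (1) specified in the box below, with the best possible dependence on the initial state when $j\le s$ and the population is large.

> **Epidemic models box 1.** The population size is $N$. Transmission occurs at rate $\mu h(u)SI/N$ and recovery at rate $\gamma I$. In the SIR model a newly infected individual is infectious at once. In the SEIR model that individual is first exposed, and onsets of infectiousness occur at rate $\epsilon E$. The parameters $\mu,\gamma,\epsilon$ are positive.
>
> A policy is any non-anticipating process with values in a finite ordered set $\mathcal U$. We assume $h,z\ge0$, $c_1,c_2\ge0$ and $c_3>0$. No convexity is assumed.
>
> The number of *active infections* is $j=i$ in the SIR model and $j=e+i$ in the SEIR model. We write $J^*$ for the optimal cost and $J^{\rm const}$ for the cost of the best constant policy from the same initial state.

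## 1 Results

Our first result gives the direction of the optimal response.

**Theorem 1.** *Let $c_1=0$ and let $h$ be non-increasing. For all values of the other parameters, the SIR and SEIR problems have a common optimal policy $u^*(s,j)$, independent of $\epsilon$, such that*

$$
u^*(s,j+1)\le u^*(s,j),\qquad u^*(s-1,j+1)\le u^*(s,j) \tag{2}
$$

*whenever $j\ge1$ and the states involved exist.*

The first inequality is the property observed in [1], and it applies to exposed as well as infectious individuals. Together, the inequalities show that a transmission never triggers a tightening and a recovery never triggers a relaxation while the epidemic lasts.

### 1.1 How much feedback can save

For an initial state with $s,j\ge1$, define

$$
n=s+j,\qquad \delta=\sqrt{n/j^3},\qquad
\omega(\delta)=\begin{cases}\delta\ln(e/\delta),&\delta\le1,\\ \sqrt\delta,&\delta\ge1.\end{cases}
$$

Put $\alpha=c_1/c_3$ for SIR and $\alpha=(1+\gamma/\epsilon)c_1/c_3$ for SEIR.

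**Theorem 2.** *There are absolute constants $C,c,n_0>0$ such that the following hold in both models.*

*(a) For all parameters and all $s,j\ge1$,*

$$
J^{\rm const}\le\bigl[1+C(1+\alpha)\,\omega(\delta)\bigr]J^*.
$$

*(b) If $1\le j\le s$ and $n\ge n_0$, there are parameters and an action set, depending on $(s,j)$ and with $c_1=0$ and $N=n$, for which*

$$
J^{\rm const}\ge\bigl[1+c\,\omega(\delta)\bigr]J^*.
$$

For $c_1=0$, $j\le s$ and $n\to\infty$, the worst case is therefore as follows.

| Initial active infections | Order of the largest $J^{\rm const}/J^*-1$ |
|---|---|
| $j=1$ | $n^{1/4}$ |
| $j\asymp n^{1/3}$ | $1$ |
| $j\asymp n$ | $(\ln n)/n$ |

In this setting, constant control is asymptotically optimal uniformly over all parameters **if and only if $j/n^{1/3}\to\infty$**. The scale $n^{1/3}$ is known from uncontrolled near-critical epidemics [4]. Below it, feedback can gain an unbounded factor by attempting elimination and abandoning the attempt if infections grow.

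### 1.2 Duration costs can make negative feedback optimal

The SI result of [1] allows $c_1>0$. Its SIR analogue does not.

**Theorem 3.** *Fix $c_1,c_2,c_3>0$ and $\mu>\gamma>0$. For every sufficiently large $N$ there is an SIR problem with $\mathcal U=\{0,1\}$, $h(0)=1>h(1)$ and $z(0)=0<z(1)$, and there are $s,i\ge1$, such that the unique optimal actions at $(s,i)$ and $(s,i+1)$ are $0$ and $1$ respectively. The values $h(1)$ and $z(1)$ may depend on $N$.*

Intuitively, an early infection speeds up an outbreak and so saves some duration cost. This saving shrinks as prevalence rises, which makes prevention more valuable.

## 2 Methods

> **Theory box 1.** We measure time by cumulative infectiousness, a classical device that underlies Sellke's construction [5]. Both models then reduce to one controlled random walk. Theorem 1 follows from an interlacing property of the marginal cost of transmission.
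>
> For Theorem 2 we construct a convex potential that reaches $1$ by the end of the epidemic. Its drift is bounded, up to a factor $1+1/j$, by the running cost divided by the best constant cost. The gain from feedback is therefore governed by its curvature. A similar mechanism gives logarithmic regret for follow-the-leader on curved sets [6]. A second potential handles small initial outbreaks.

The letters $C,c$ denote positive absolute constants that may change between lines, unless stated otherwise. We write $H_j=\sum_{k=1}^j1/k$. Note that $\omega$ is increasing and $1/n\le1/j\le\delta$.

### 2.1 Reduction to a controlled random walk

Put

$$
b(u)=\frac{\mu h(u)}{\gamma N},\qquad \ell(u)=\frac{c_3+c_2z(u)}{\gamma}.
$$

The *reduced chain* $(S_t,Y_t)$ jumps by $(-1,1)$ at rate $b(u)S_t$ and by $(0,-1)$ at rate $1$. It pays cost at rate $\ell(u)$ until the time $T$ at which $Y$ hits zero. Let $R_t$ count recoveries and let $Z_t=s-S_t$ count infections. Then $R_T=n-S_T$, so $\mathbb ET\le n$ under every policy.

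Keeping $b$ and $\ell$ fixed, define $V$ on all pairs of non-negative integers by $V(s,0)=0$ and

$$
V(s,j)=\min_u\frac{\ell(u)+V(s,j-1)+b(u)sV(s-1,j+1)}{1+b(u)s}.
$$

This is a recursion in $2s+j$, with the last term absent when $s=0$. Set

$$
D(s,j)=s[V(s-1,j+1)-V(s,j)],\quad D(0,j)=0,\quad \phi(p)=\min_u\{\ell(u)+b(u)p\}.
$$

The recursion is equivalent to

$$
V(s,j)-V(s,j-1)=\phi(D(s,j)),\qquad j\ge1. \tag{3}
$$

By Dynkin's formula, $V$ is the optimal cost of the reduced chain.

In either original model with $c_1=0$, the running cost plus the generator applied to $V(s,j)$ equals

$$
\gamma i\,[\ell(u)+b(u)D(s,j)-\phi(D(s,j))].
$$

This is non-negative, and it vanishes at any minimiser in $\phi(D(s,j))$. Extinction has finite mean under every policy, because the number of jumps is bounded and their total rate is bounded below. Hence $J^*=V(s,j)$, and any choice of minimisers is optimal.

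Let $m_b=m_b(s,j)$ denote $\mathbb ET$ under the constant rate $b$. The same argument with a single action shows that, for $c_1=0$,

$$
J^{\rm const}=W:=\min_u\ell(u)m_{b(u)}.
$$

In particular,

$$
1/m_{b(u)}\le\ell(u)/W\quad\text{for every }u. \tag{4}
$$

Under a constant rate we may continue the reduced chain beyond $T$. Then $S$ is a pure death process, $R$ is an independent unit Poisson process, and $Y=n-S-R$. We call this the *free process*.

### 2.2 Monotonicity: proof of Theorem 1

Subtracting two instances of (3) gives, for $s,j\ge1$,

$$
D(s,j)-D(s,j-1)=s[\phi(D(s-1,j+1))-\phi(D(s,j))].
$$

Since $\phi$ is non-decreasing,

$$
D(s,j)\text{ lies between }D(s,j-1)\text{ and }D(s-1,j+1). \tag{5}
$$

The boundary values $D(0,j)=0$ and $D(s,0)=sV(s-1,1)$ are non-negative. Thus $D\ge0$ everywhere.

Next, $V(s+1,j)\ge V(s,j)$, by induction on $2s+j$. This is clear for $j=0$. Suppose it first fails at $(s,j)$. If $s\ge1$, then

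$$
\frac{D(s+1,j)}{s+1}=V(s,j+1)-V(s+1,j)\ge V(s-1,j+1)-V(s,j)=\frac{D(s,j)}s\ge0.
$$

So $D(s+1,j)\ge D(s,j)$, which also holds for $s=0$. Equation (3) and the induction hypothesis at $(s,j-1)$ give $V(s+1,j)\ge V(s,j)$, a contradiction. It follows that $D(s,0)\ge D(s-1,0)$.

We now prove by induction on $s$ that

$$
D(s,j-1)\ge D(s,j)\ge D(s-1,j+1),\qquad s,j\ge1. \tag{6}
$$

Assume that $D(s-1,\cdot)$ is non-increasing, as it is for $s=1$. Then $D(s,0)\ge D(s-1,1)$. Whenever $D(s,j-1)\ge D(s-1,j)$, we also have $D(s,j-1)\ge D(s-1,j+1)$, and (5) gives (6) at $j$. The second inequality in (6) is the hypothesis needed at $j+1$. This completes the induction.

The last step is the usual monotone selection argument [7]. Let $u,u'$ be the largest minimisers in $\phi(p),\phi(p')$, where $p<p'$. If $u>u'$, then $b(u)\le b(u')$, so $u$ also minimises at $p'$, a contradiction. The largest minimiser is therefore non-decreasing in $p$, and (6) gives (2). ∎

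Applying (3) and (6) to a single action with $\ell=1$ also shows that

$$
j\mapsto m_b(s,j)\text{ is concave}. \tag{7}
$$

### 2.3 A convex potential

Fix the initial state $(s,j)$. Put $\psi(S)=\sum_{k=S+1}^s1/k$, so that

$$
\ln\frac{s+1}{S+1}\le\psi(S)\le\ln\frac sS. \tag{8}
$$

Write $b_t=b(u_t)$ and $\Lambda_t=\psi(S_t)+\int_0^tb_v\mathbf 1_{\{S_v=0\}}dv$. Under every policy,

$$
(R_t,\Lambda_t)-\int_0^t(1,b_v)\,dv\quad\text{is a martingale up to }T. \tag{9}
$$

For $0\le\sigma\le s$, define

$$
d(\sigma)=n-\sigma-\sigma\ln\frac s\sigma=j+\int_0^s\Bigl(1-\frac\sigma x\Bigr)^+dx,
$$

$$
L_\sigma(r,\lambda)=\frac{r-\sigma\lambda}{d(\sigma)},\qquad \Phi=\max_{0\le\sigma\le s}L_\sigma,
$$

with $d(0)=n$. The function $\Phi$ is convex and positively homogeneous.

**Lemma 1.** *Under every policy, $L_{S_T}(R_T,\Lambda_T)\ge1$ and*

$$
\Phi(R_T,\Lambda_T)\le\Phi(R_T,\psi(S_T))\le1+1/j.
$$

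*For every $b\ge0$, we have $\Phi(1,b)\le(1+1/j)/m_b$.*

*Proof.* The first claim follows from (8) if $S_T\ge1$, and from $R_T=n$ if $S_T=0$. For the second, $\Phi$ is non-increasing in $\lambda$, and comparison of the sum with the integral gives

$$
R_T-\sigma\psi(S_T)=j+\sum_{k=S_T+1}^s\Bigl(1-\frac\sigma k\Bigr)\le d(\sigma)+1. \tag{10}
$$

Now use $d\ge j$. Under the constant rate $b$, (9) gives $\mathbb E(R_T,\Lambda_T)=m_b\cdot(1,b)$. The last claim follows by Jensen's inequality. ∎

We also need the curvature of $\Phi$. For $w>0$ write

$$
\sigma=se^{-w},\qquad \kappa=1-e^{-w},\qquad \theta=j+s\kappa,\qquad d=d(\sigma)=\theta-\sigma w.
$$

The map $w\mapsto w/\theta$ has derivative $d/\theta^2$ and is a bijection of $(0,\infty)$. Given $r,\lambda>0$, choose $w$ with $w/\theta=\lambda/r$. We have $\theta-\sigma'w\le d(\sigma')$ for all $\sigma'\in[0,s]$, with equality only at $\sigma'=\sigma$. So $\sigma$ is the unique maximiser in $\Phi(r,\lambda)$, and

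$$
\Phi=\frac r\theta=\frac\lambda w,\quad \nabla\Phi=\frac{(1,-\sigma)}d,\quad
\Phi_{rr}=\frac{\sigma w^2\theta}{rd^3},\quad \Phi_{\lambda\lambda}=\frac{\sigma w\theta^2}{\lambda d^3}. \tag{11}
$$

Here we used $w_r=-w\theta/(rd)$ and $w_\lambda=w\theta/(\lambda d)$.

The quantity $(d-j)/s=1-e^{-w}(1+w)$ is at least $\kappa^2/2$, at least $e^{-w}w^2/2$, and at most $w^2/2$. By Cauchy–Schwarz, $\theta^2\le n(j+s\kappa^2)$. Therefore

$$
n\kappa\le\theta\le\sqrt{2nd},\qquad \sigma w^2\le2d. \tag{12}
$$

Since $w\le(1+w)\kappa$, these bounds give

$$
\Phi_{rr}\le\frac{\sqrt{8n}}{rd^{3/2}},\qquad
\Phi_{\lambda\lambda}\le\sigma(1+w)\frac{\sqrt{8n}}{\lambda d^{3/2}}. \tag{13}
$$

### 2.4 The upper bound for large initial outbreaks

We prove that

$$
V/W\ge1-C\omega(\delta)\qquad(\delta\le1). \tag{14}
$$

Use an optimal policy, and set $X_t=X_0+(R_t,\Lambda_t)$ with $X_0=(n/j,1/j)$. By (12),

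$$
0\le L_\sigma(X_0)=\frac{n-\sigma}{j\,d(\sigma)}\le\sqrt2\,\delta\quad\text{for all }\sigma.
$$

Let $\tau$ be the first time that $\Phi(X_t)\ge1$. Lemma 1 gives $\tau\le T$. Write

$$
\Phi(X_\tau)-\Phi(X_0)=\int_0^\tau\nabla\Phi(X_{t-})\cdot dX_t+\mathcal E,
$$

where $\mathcal E$ is the sum of the first-order Taylor remainders at the jumps. The gradient is bounded and satisfies $\nabla\Phi\cdot(1,b)\le\Phi(1,b)$. Hence (9), Lemma 1 and (4) yield

$$
1-\sqrt2\,\delta\le(1+1/j)\,V/W+\mathbb E\mathcal E. \tag{15}
$$

We bound $\mathcal E$ on every path. Put

$$
G(x)=\frac{\sqrt{8n}}{x\max\{j,x^2/(8n)\}^{3/2}}.
$$

Splitting the integral at $\sqrt{8nj}$ gives

$$
\int_{n/j}^\infty G(x)\,dx=\sqrt8\,\delta\Bigl(\ln\frac{\sqrt8}\delta+\frac13\Bigr)\le C\omega(\delta). \tag{16}
$$

*Recoveries.* Along each recovery jump up to $\tau$ we have $\Phi\le1+1/j\le2$. So $\theta\ge r/2$, and $\Phi_{rr}\le G(r)$ by (12) and (13). The remainder is at most the integral of $G$ over the unit interval traversed by $r$. These intervals do not overlap, so (16) bounds their total.

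*Infections.* A jump from $S\ge1$ raises $\lambda$ by $1/S$. Along it $\Phi<1$, so $w>\lambda\ge\psi(S)$. By (8),

$$
\sigma(1+w)\le se^{-\lambda}(1+\lambda)\le2S(1+\lambda).
$$

The remainder is thus at most

$$
\frac1S\int\Phi_{\lambda\lambda}\,d\lambda\le\int\frac{2(1+\lambda)\sqrt{8n}}{\lambda d^{3/2}}\,d\lambda,
$$

taken over the interval traversed by $\lambda$. These intervals do not overlap and lie in $[1/j,\,2+\ln n]$.

We have $d\ge\max\{j,n\kappa^2/2\}$ and $\kappa\ge\min\{\lambda,1\}/2$. The last integrand is therefore at most $4nG(n\lambda)$ for $\lambda\le1$, and at most $256/n$ for $\lambda\ge1$. By (16) and $(1+\ln n)/n=\omega(1/n)\le\omega(\delta)$, the total is at most $C\omega(\delta)$.

Substituting both bounds in (15) proves (14).

### 2.5 The upper bound for small initial outbreaks

Here early extinction matters, and we need a finer bound on $m_b$. For $M\ge1$, let $\tau_M$ be the first time that $Y=0$ or $Y\ge M$.

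**Lemma 2.** *Under a constant rate with $bs\le1+1/M$,*

$$
\mathbb E\tau_M\le CjM,\qquad \mathbb P(Y_{\tau_M}\ge M)\le Cj/M.
$$

*Proof.* Let $f(y)=1-e^{-2y/M}$. For $0<y<M$, its drift is at most

$$
[f(y+1)-f(y)]\,(1+1/M-e^{2/M})\le-c/M^2.
$$

Dynkin's formula gives $(1-e^{-2})\mathbb P(Y_{\tau_M}\ge M)+c\,\mathbb E\tau_M/M^2\le f(j)\le2j/M$. ∎

**Lemma 3.** *For all $b\ge0$ and $0\le\kappa\le1$,*

$$
[1-(1-\kappa)bs]\,m_b\le C\,[\,j+s\kappa^2\min\{1,j\kappa\}\,].
$$

*Proof.* Apply (9) and the identity in (10) with $\sigma=(1-\kappa)s$. Each summand is at most $\kappa$, and at most $\kappa s+1$ summands are positive. The left side is therefore at most

$$
j+\kappa\,\mathbb E\min\{Z_T,\kappa s+1\}.
$$

This suffices if $\kappa=0$ or $j\kappa\ge1/2$. Otherwise $0<\kappa<1/2$, and we may assume that the left side is positive. Then $bs\le1+2\kappa$, and Lemma 2 with $M=1/(2\kappa)$ gives

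$$
\mathbb E\min\{Z_T,\kappa s+1\}\le2\,\mathbb E\tau_M+(\kappa s+1)\mathbb P(Y_{\tau_M}\ge M)\le Cj/\kappa+Cjs\kappa^2.\qquad∎
$$

Now set

$$
M=\max\{j,(nj)^{1/4}\},\qquad q=M+\frac{Z(Z-1)}{2s},\qquad U=1-\frac{((q-Y)^+)^4}{q^4}.
$$

Initially $U\ge j/M$, and $U=0$ at extinction. We claim that under any rate $b$ the drift of $U$ is at least $-C/m_b$, where $m_b$ is evaluated at the initial state.

At a state with $Y\ge1$, put $x=Z/s$ and $k=q-Y+1\le q$. An infection raises $q$ by $x$. If $k\le0$, neither jump changes $U$.

Suppose $k>0$. A recovery lowers $U$ by at most $A=4k^3/q^4$. An infection has rate $bs(1-x)$ and raises $U$ by at least

$$
\frac{((k-1)^+)^4-((k-2+x)^+)^4}{q^4}\ge A(1-x)\bigl((1-2/k)^+\bigr)^3.
$$

The drift is thus at least $-A[1-(1-\kappa)bs]$, where $\kappa=\min\{1,2x+6/k\}$. By Lemma 3, it suffices to check that $A[j+s\kappa^2\min\{1,j\kappa\}]\le C$. We have $A\le4/q$, so $Aj\le4$. For the other term there are two cases.

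- If $x\ge1/k$, then $s\kappa^2\le64Z^2/s\le128q$, so $As\kappa^2\le C$.
- If $x<1/k$, then $\kappa\le8/k$, so $Asj\kappa^3\le Csj/q^4\le C$.

This proves the claim. Dynkin's formula and (4) give $j/M\le CV/W$, that is,

$$
W/V\le C\max\{1,\sqrt\delta\}. \tag{17}
$$

Using (14) for sufficiently small $\delta$ and (17) otherwise, we obtain

$$
W\le[1+C\omega(\delta)]\,V\quad\text{for all }s,j\ge1. \tag{18}
$$

### 2.6 Duration costs: proof of Theorem 2(a)

**Lemma 4.** *Under a constant action with rate $b$,*

$$
\mathbb Et_{\rm ext}\le\Bigl(\frac1\gamma+\frac1\epsilon\Bigr)\frac{H_j}{j}\,m_b,
$$

*with the term $1/\epsilon$ omitted for SIR.*

*Proof.* Let $\underline Y$ be the running minimum of the number of active infections. Let $Q$ be the sum of $1/\underline Y$ evaluated just before each recovery. Then $\mathbb E\int_0^{t_{\rm ext}} I/\underline Y\,dt=\mathbb EQ/\gamma$.

Each onset precedes the same individual's recovery, and $1/\underline Y$ is non-decreasing. So $\mathbb E\int_0^{t_{\rm ext}} E/\underline Y\,dt\le\mathbb EQ/\epsilon$. Since $E+I\ge\underline Y$, it remains to bound $\mathbb EQ$.

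The successive values of $(S,E+I)$ have the law of the jump chain of the reduced chain, whose rates do not depend on $Y$. The expected number of recoveries made while $\underline Y=j-k+1$ is therefore $a_k=m_b(s,k)-m_b(s,k-1)$. By (7), $a_k$ is non-increasing. Chebyshev's sum inequality gives

$$
\mathbb EQ=\sum_{k=1}^j\frac{a_k}{j-k+1}\le\frac{H_j}j\,m_b.\qquad∎
$$

Use the constant action attaining $W$. Since $\ell\ge c_3/\gamma$, Lemma 4 gives $J^{\rm const}\le(1+\alpha H_j/j)W$. Also $J^*\ge V$ and $H_j/j\le\min\{1,\omega(\delta)\}$. Together with (18), this proves Theorem 2(a). ∎

### 2.7 Sharpness: proof of Theorem 2(b)

Assume $j\le s$. Every finite list of positive pairs $(b,\ell)$ arises from an original problem with $N=n$ and $c_1=0$. Indeed, take $\gamma=c_2=1$, $\mu=n\max b$, $h=b/\max b$, $c_3=\min\ell$ and $z=\ell-c_3$. We construct such lists in three regimes.

#### Small $\delta$

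Here $n\ge1/\delta$ is large. Put $v=\sqrt{j/n}$, and for the moment allow all rates in

$$
\mathcal B=\{b:|nb-1|\le v/4\},\qquad\text{with }\ell(b)=\Phi(1,b).
$$

To each $b$ attach $w,\sigma,\theta,d$ through $b=w/\theta$. Thus $\ell(b)=1/\theta$.

At $b=1/n$ we have $w<1$ and $v^2=1-(1-w)e^w\in[w^2/2,w^2]$. Moreover, $db/dw\ge1/(2n)$ by (12). Hence, throughout $\mathcal B$,

$$
v/2\le w\le2v\le\sqrt2,\qquad \sigma\asymp n,\qquad \theta\asymp\sqrt{nj},\qquad d\asymp j. \tag{19}
$$

By (11), $\Phi_{rr}\ge c\delta/r$ on the cone $\{\lambda/r\in\mathcal B\}$.

*Step 1: every constant costs at least $1-C\delta$.* Fix $b\in\mathcal B$ and write the free process as

$$
Y_t=F(t)-e^{-bt}\xi_1(t)-\xi_2(t),\qquad F(t)=n-se^{-bt}-t, \tag{20}
$$

where $\xi_1(t)=e^{bt}S_t-s$ and $\xi_2(t)=R_t-t$ are martingales. The function $F$ is concave, with $F(0)=j$ and $F(\theta)=0$. Consequently $|F(t)|\ge j|t-\theta|/\theta$ and $F'(\theta)\le-j/\theta$.

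Let $\tau=\min\{T,2\theta\}$ and $\xi=|\xi_1(\tau)|+|\xi_2(\tau)|$. Then

$$
\mathbb E\xi^2\le2s(e^{2w}-1)+4\theta\le C\theta.
$$

If $\tau=T$, then $Y_\tau=0$. Otherwise $F(\tau)\le-j$ and $0<Y_\tau\le F(\tau)+\xi$. In both cases

$$
|\tau-\theta|\le\theta\xi/j,\qquad Y_\tau\le(\xi-j)^+\le\xi^2/j.
$$

Optional stopping in (20) now gives

$$
\mathbb EF(\tau)=\mathbb EY_\tau+\mathbb E[(e^{-b\tau}-e^{-b\theta})\xi_1(\tau)]\le(1+w)\,\mathbb E\xi^2/j\le C\theta/j.
$$

On the other hand, $F''\ge-sb^2$ and $sw^2\le4j$. Taylor's formula therefore gives $F(\tau)\ge|F'(\theta)|(\theta-\tau)-2\xi^2/j$. Combining the two bounds,

$$
\theta-\mathbb E\tau\le C\theta^2/j^2\le C\delta\theta.
$$

Thus $\ell(b)m_b\ge1-C\delta$.

*Step 2: a cheaper feedback policy.* Let $K\ge1$ be a large absolute constant, and put

$$
\widetilde\Phi=\max_{b\in\mathcal B}L_{\sigma(b)},\qquad X_t=(r_t,\lambda_t)=K(n/j,1/j)+(R_t,\psi(S_t)).
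$$

In each state, use a rate $b$ that attains $\widetilde\Phi(X_t)$. Only finitely many states are reachable, so only finitely many rates are used. We take these as the action set.

At a jump, $\widetilde\Phi(X)$ changes by $L_{\sigma(b)}(\Delta X)$ plus a non-negative remainder. Let $\mathcal E$ be the sum of these remainders. The linear terms have drift

$$
L_{\sigma(b)}(1,b\mathbf 1_{\{S>0\}})\ge L_{\sigma(b)}(1,b)=\ell(b).
$$

Subadditivity and Lemma 1 give $\widetilde\Phi(X_T)-\widetilde\Phi(X_0)\le1+1/j$. Hence

$$
V\le1+\delta-\mathbb E\mathcal E. \tag{21}
$$

Let $B_t=\lambda_t/r_t$, so $B_0=1/n$. While $B_t\in\mathcal B$, the policy uses $b=B_t$ and $\widetilde\Phi=\Phi$. Choose an absolute $c_0>0$ with $\theta\ge c_0\sqrt{nj}$ on $\mathcal B$. Let $\tau'$ be the first time that $|nB_t-1|>v/8$ or $r_t\ge c_0\sqrt{nj}$.

Before $\tau'$ we have $\Phi(X_t)=r_t/\theta<1$, whereas $\Phi(X_T)\ge L_{S_T}(X_T)\ge1$. So $\tau'\le T$. Also $\psi(S_t)\le\lambda_t<w\le\sqrt2$ before $\tau'$, so $S_t\ge cn$ by (8).

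Up to $\tau'$, the jumps of $nB$ thus have size at most $C/r$ and total rate at most $3$. Its drift is

$$
\frac{nB}r-\frac{nB}{r+1}\in[0,2/r^2].
$$

Dynkin's formula gives

$$
\mathbb E(nB_{\tau'}-1)^2\le C\,\mathbb E\int_0^{\tau'}\frac{dt}{r_t^2}\le C\sum_{k\ge0}\frac1{(r_0+k)^2}\le\frac{Cv^2}K.
$$

Fix $K$ so large that $\mathbb P(|nB_{\tau'}-1|>v/8)\le1/2$, and that these jumps have size at most $v/8$. All jump segments up to $\tau'$ then lie in the cone $\{\lambda/r\in\mathcal B\}$.

With probability at least $1/2$, $r$ rises from $Kn/j$ to at least $c_0\sqrt{nj}$ by time $\tau'$. Each recovery on the way contributes at least $c\delta/r$ to $\mathcal E$. Therefore

$$
\mathbb E\mathcal E\ge c\,\delta\ln\frac{c_0}{K\delta}.
$$

Step 1 and (21) give $W/V\ge1+c\,\omega(\delta)$ for all $\delta$ below some absolute $\delta_0>0$.

#### Large $\delta$

Suppose that the infection rate is at least $\rho>1$ as long as $Z\le a$. Stopping the supermartingale $\rho^{-Y}$ gives

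$$
\mathbb P(Z_T>a)\ge1-\rho^{-j}. \tag{22}
$$

Call $(b,\ell)=(4/s,8/n)$ the *lax action*. Used until extinction, it costs at most $8$ from any reachable state. From the initial state it costs at least $1$, by (22) with $a=s/2$ and $\rho=2$.

For $\delta\ge1$, let $M=(nj)^{1/4}=j\sqrt\delta$, and add the action

$$
b=(1+1/M)/s,\qquad \ell=8/M^2.
$$

By (22) with $a=s/(4M)$ and $\rho=1+1/(2M)$, we have $m_b\ge csj/M^2\ge cM^2$. Hence $W\ge c$.

Use this second action until $\tau_M$, and the lax action afterwards. Lemma 2 gives $V\le Cj/M$. Thus $W/V\ge c\sqrt\delta$, which proves the claim for all $\delta$ above some absolute $\delta_1$.

#### Intermediate $\delta$

It remains to treat $\delta_0\le\delta\le\delta_1$. By passing to subsequences, it suffices to obtain $\liminf W/V>1$ whenever $n\to\infty$ and $j/n^{1/3}\to y\in(0,\infty)$.

Use the lax action together with $b=1/s$, $\ell=1/m_b$. Then $W=1$. Lemma 3 with $\kappa=n^{-1/3}$ gives $m_b\le C_1n^{2/3}$, where $C_1$ depends on $y$. Under this rate, (20) and the martingale functional central limit theorem [8] give the scaling limit of [4],

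$$
n^{-1/3}Y_{n^{2/3}t}\ \Rightarrow\ y+\sqrt2\,\mathcal W_t-t^2/2,
$$

on compact time intervals, where $\mathcal W$ is a standard Brownian motion.

Choose $K$ so large that the limit process, from any level above $K$ at time $1$, stays positive until time $1+18C_1$ with probability at least $1/2$. Let $A_n$ be the event that $T>n^{2/3}$ and $Y_{n^{2/3}}>Kn^{1/3}$. Its probability tends to some $p>0$.

Use $b=1/s$, but on $A_n$ switch to the lax action at time $n^{2/3}$. The saving over the constant policy is at least

$$
\frac{\mathbb E[T-n^{2/3};A_n]}{m_b}-8\,\mathbb P(A_n)\ge9p-8p-o(1),
$$

where $T$ refers to the constant policy. Thus $V\le1-p+o(1)$. This completes the proof of Theorem 2(b). ∎

### 2.8 Failure of monotonicity: proof of Theorem 3

In this section constants may depend on the fixed parameters. Rescale time so that $\gamma=1$, and let $b=\mu/N$.

Without intervention the cost is $J^0=c_1f+c_3m$, where $m=m_b$ and $f(s,i)=\mathbb E\int_0^Tdt/Y_t$ is the mean duration. Write $\nabla f(s,i)=f(s,i)-f(s,i-1)$, and similarly for $m$. Put $D^0(s,i)=s[J^0(s-1,i+1)-J^0(s,i)]$. The backward equation is

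$$
bD^0(s,i)=c_1[\nabla f(s,i)-1/i]+c_3[\nabla m(s,i)-1]. \tag{23}
$$

Take $i=\lceil N^{1/8}\rceil$ and $s=N-i-1$. We show that, for large $N$,

$$
D^0(s,i+1)>\max\{0,D^0(s,i)\}. \tag{24}
$$

Since $\mu>1$, we can choose $a$ slightly above $(\ln\mu)/\mu$, and then $\rho$, so that $1-e^{-\mu a}>a$ and $\mu e^{-\mu a}<\rho<1$. For the free process from $(s,i)$, concavity gives $\mathbb EY_t\ge i+ct$ on $[0,aN]$. For a smaller $c>0$, let

$$
\mathcal G=\{Y_t\ge c(i+t)\text{ for all }t\le aN,\ \ bS_{aN}\le\rho\}.
$$

On $[k,k+1]$ we have $Y_t\ge i+Z_k-R_{k+1}$, where $Z_k$ is binomial and $R_{k+1}$ is Poisson, both with variance $O(k+1)$. Bernstein's inequality gives

$$
\mathbb P(\mathcal G^c)\le C\sum_{k\ge0}e^{-c(i+k)}+e^{-cN}\le N^{-4}
$$

for large $N$.

On the region $\mathcal S=\{bs'\le\rho,\ 1\le y\le N\}$, the drift of $Y$ is at most $\rho-1$, so $m(s',y)\le y/(1-\rho)$. By (7) and Lemma 4, $0\le\nabla m\le C$ and $0\le f\le C\ln N$ there. Let $\tilde f$ and $\tilde g$ equal $f$ and $\nabla m$ on $\mathcal S$, and vanish elsewhere.

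Since $\mathbb ET^2=O(N^2)$, the Markov property at time $aN$ gives

$$
f(s,i+k)=\mathbb E\Bigl[\int_0^{aN}\frac{dt}{Y_t+k};\mathcal G\Bigr]+\mathbb E\tilde f(S_{aN},Y_{aN}+k)+O(1/N),\quad k=-1,0,1,
$$

$$
\nabla m(s,i+k)=\mathbb E\tilde g(S_{aN},Y_{aN}+k)+O(1/N),\quad k=0,1.
$$

The variable $R_{aN}$ is Poisson and independent of $S_{aN}$. Its law is unimodal with largest atom $O(N^{-1/2})$, so a unit shift changes it by $O(N^{-1/2})$ in total variation. The terms in $\tilde f$ and $\tilde g$ therefore vary with $k$ by only $O(N^{-1/2}\ln N)$. The integral term is convex in $k$. By (23),

$$
b[D^0(s,i+1)-D^0(s,i)]\ge\frac{c_1}{i(i+1)}-O(N^{-1/2}\ln N)>0.
$$

The first difference of the integral term is $O(1/i)$, so $\nabla f(s,i+1)=o(1)$. With $T$ the extinction time from $(s,i)$, we also have

$$
\nabla m(s,i+1)=\mathbb E\,m(S_T,1)\ge1+\frac{b\,\mathbb ES_T}{1+\mu}\ge1+c.
$$

For the last step, $T$ is at most the time of the $N$th jump of $R$, so $\mathbb ES_T\ge s(1+b)^{-N}\ge se^{-\mu}$. Hence $D^0(s,i+1)>0$ by (23), and (24) holds.

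Fix such an $N$, and choose $p$ strictly between the two sides of (24). Set $h(1)=1-\eta$ and $c_2z(1)=\eta bp$. Let $D^\eta$ be defined like $D^0$ from the optimal cost of this problem. In the Bellman equation, action $1$ is strictly better when $D^\eta>p$, and action $0$ is strictly better when $D^\eta<p$.

The optimal cost is given by a finite recursion that is continuous in $\eta$, so $D^\eta\to D^0$ as $\eta\to0$. For small $\eta>0$ we obtain $D^\eta(s,i)<p<D^\eta(s,i+1)$. ∎

## References

1. Pugliese Carratelli, G., Cheng, X., Parag, K. V. & Lestas, I. Fundamental limits on taming infectious disease epidemics. arXiv:2509.11764 (2025).
2. Pugliese Carratelli, G., Cheng, X., Parag, K. V. & Lestas, I. Optimal feedback policies in stochastic epidemic models. *63rd IEEE Conference on Decision and Control* (2024).
3. Lefèvre, C. Optimal control of a birth and death epidemic process. *Operations Research* **29**, 971–982 (1981).
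4. Martin-Löf, A. The final size of a nearly critical epidemic, and the first passage time of a Wiener process to a parabolic barrier. *Journal of Applied Probability* **35**, 671–682 (1998).
5. Sellke, T. On the asymptotic distribution of the size of a stochastic epidemic. *Journal of Applied Probability* **20**, 390–394 (1983).
6. Huang, R., Lattimore, T., György, A. & Szepesvári, C. Following the leader and fast rates in linear prediction: curved constraint sets and other regularities. arXiv:1702.03040 (2017).
7. Topkis, D. M. Minimizing a submodular function on a lattice. *Operations Research* **26**, 305–321 (1978).
8. Ethier, S. N. & Kurtz, T. G. *Markov Processes: Characterization and Convergence*, Chapter 7, Theorem 1.4 (Wiley, 1986).
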